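# Local Tracking of Ideal Fluid Trajectories by a Localised Force: a Necessary and Sufficient Condition from the Equivariant Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The equivariant error of Hampsey, van Goor, Banavar and Mahony turns tracking for a fully actuated Euler–Poincaré system on a matrix Lie group into regulation with a time-varying inertia. We use this error to settle the local exponential tracking problem for the ideal incompressible fluid when the corrective force acts only in a prescribed region. The fluid fills a compact flat domain of dimension $n\ge2$, with or without walls. The desired velocity may be unsteady and has bounded derivatives. Errors are measured in $H^s$ for an integer $s>n/2+1$, and the corrective force is bounded by a multiple of the initial error.

We prove that three properties, each uniform in the starting time, are equivalent:

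- Every particle of the desired flow passes through the actuated region within time $T$.
- Small velocity errors can be reduced by some fixed factor in time $T$.
- Small errors in the velocity and in the positions of all particles can be removed exactly in time $T$.

The first property, called flushing, holds for some $T$ if and only if local exponential tracking is possible. A full-state feedback that is linear in the error coordinates then achieves any prescribed rate. On the torus, flushing is also necessary and sufficient for local velocity tracking of the Navier–Stokes equations with gain, rate and basin independent of the small viscosity.

## 1 Introduction

Making a mechanical system follow a prescribed motion is a basic task of control engineering. For fully actuated systems with finitely many degrees of freedom, the geometric theory is well developed. Bullo and Murray (1999) gave an intrinsic design on Riemannian manifolds, and Welde and Kumar (2024) obtained almost global tracking on homogeneous spaces. Hampsey et al. (2024, 2025) used the semidirect product $\mathbf G\ltimes\mathfrak g^*$ to define an error in configuration and momentum for Euler–Poincaré systems. They showed that this error moves like a system of the same type with time-varying inertia. Their original stability theorem assumes finite dimension, full actuation and a bounded desired configuration.

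The ideal fluid is, with the rigid body, the principal example of an Euler–Poincaré system (Arnold, 1966; Ebin and Marsden, 1970). It meets none of these assumptions. Its configuration is a diffeomorphism, an actuator reaches only part of the fluid, and even a steady shear deforms the configuration without bound.

Coron (1996) and Glass (2000) proved exact controllability of the velocity by constructing special potential flows that sweep the fluid through the controlled region. Coron (1999) and Glass (2005) stabilised a planar fluid to rest by feedback, and Nersisyan (2011) treated a uniform stream in a strip. Morgulis and Yudovich (2002) studied the stabilising effect of through-flow. Glass and Horsin (2011) steered sets of particles approximately, and Glass, Kolumbán and Sueur (2020) obtained tracking for immersed bodies. Koike et al. (2025) proved approximate tracking on a finite interval with forces acting on the whole torus.

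For a fixed positive viscosity, Barbu, Rodrigues and Shirikyan (2011) locally stabilised unsteady flows by localised feedback, with constants that depend on the viscosity. Global open-loop controllability has recently been obtained as well (arXiv:2612.21185). For a linear transport–diffusion equation, Guerrero and Lebeau (2007) related the cost of control at small diffusivity to whether all trajectories of the drift meet the controlled region. The model for such statements is the geometric control condition for waves of Bardos, Lebeau and Rauch (1992).

In this paper we determine which motions of an ideal fluid can be tracked locally by a localised force. We work in $H^s$ on a compact flat domain, with a desired velocity whose derivatives are bounded, and with corrective forces proportional to the initial error. The answer is that the desired flow must flush all particles through the actuator, uniformly in time. Hydrodynamic stability plays no part.

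Theorem 5.1 gives a dichotomy for each horizon $T$. Either configuration and momentum errors can both be removed exactly, or the velocity error cannot be uniformly contracted at all. Theorem 5.2 gives a full-state feedback with any prescribed exponential rate. Theorem 5.3 shows that, on the torus, the same condition characterises velocity tracking that is uniform at high Reynolds number. We know of no earlier criterion for either of these tracking problems.

The equivariant error drives the proof. It removes transport from the linearised dynamics and makes the actuator move instead, so that each small group of particles is fully actuated for a short time. We patch the fully actuated controls together with a partition of unity. The pressure leaves a compact defect, which is removed by unique continuation along streaklines. The compactness and uniqueness scheme follows Bardos, Lebeau and Rauch. Necessity uses the short waves of Friedlander and Vishik (1991) and Lifschitz and Hameiri (1991).

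## 2 Preliminaries

### 2.1 Notation

Let $M$ be a compact connected $n$-dimensional submanifold of a flat torus $\mathbb T^n$, $n\ge2$, with smooth and possibly empty boundary. This includes smooth bounded domains, periodic channels and pipes, and the torus itself. Fix an integer $s>n/2+1$.

We write $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product and set $\|w\|_m^2=\sum_{j\le m}\|\nabla^jw\|_{L^2}^2$. A star denotes an $L^2$ adjoint and a dagger an $H^s$ adjoint. Our conventions are $(\nabla w)_{ij}=\partial_jw_i$ and $\operatorname{curl}w=\nabla w-\nabla w^\top$.

Let $\mathfrak g^m$ be the space of divergence-free $H^m$ vector fields tangent to $\partial M$, and let $X^m=\mathfrak g^m\times\mathfrak g^m$. The Leray projection $\mathbb P$ is the orthogonal projection onto $\mathfrak g^0$. Its kernel consists of the gradients, and it is bounded on every $H^m$. We refer to Taylor (2011, Chapter 17) for these facts and for local existence by the energy method.

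### 2.2 Useful identities

For a smooth volume-preserving diffeomorphism $\Phi$ of $M$, write

$$\operatorname{Ad}_\Phi w=(\nabla\Phi\,w)\circ\Phi^{-1},\qquad \operatorname{Ad}_\Phi^*w=\nabla\Phi^\top(w\circ\Phi).$$

The first operator preserves $\mathfrak g^m$. The second is the pullback of one-forms and preserves gradients, so $\mathbb P\operatorname{Ad}_\Phi^*\mathbb P=\mathbb P\operatorname{Ad}^*_\Phi$.

Let $\Phi(t)$ be the flow of a smooth divergence-free field $u$ tangent to $\partial M$. Put $A=\nabla u$ and $D_t=\partial_t+u\cdot\nabla$. Then

$$\partial_t\operatorname{Ad}_\Phi^{-1}w=\operatorname{Ad}_\Phi^{-1}(D_t-A)w,\qquad \partial_t\operatorname{Ad}_\Phi^*w=\operatorname{Ad}_\Phi^*(D_t+A^\top)w, \tag{1}$$

$$(D_t+A^\top)\nabla\varphi=\nabla D_t\varphi. \tag{2}$$

**Lemma 2.1.** *For a smooth function $\rho$ and $m\ge0$, the commutator $[\mathbb P,\rho]$ is bounded from $H^m$ to $H^{m+1}$.*

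*Proof.* Write $w=\mathbb Pw+\nabla\varphi$ with $\|\varphi\|_{m+1}\le C\|w\|_m$. Then

$$[\mathbb P,\rho]w=-\mathbb P(\varphi\nabla\rho)-(I-\mathbb P)(\rho\,\mathbb Pw).$$

The first term lies in $H^{m+1}$. Also $(I-\mathbb P)(\rho\,\mathbb Pw)=\nabla\varphi'$, where $\Delta\varphi'=\nabla\rho\cdot\mathbb Pw$ with zero Neumann data. Elliptic regularity gives the bound. ∎

### 2.3 The group of volume-preserving diffeomorphisms

Let $\mathbf G$ be the group of volume-preserving $H^s$ diffeomorphisms of $M$. We use the following results of Ebin and Marsden (1970); see also Bourguignon and Brezis (1974).

**(E1)** $\mathbf G$ is a topological group and a smooth submanifold of $H^s(M,\mathbb T^n)$, with tangent space $\mathfrak g^s$ at the identity. For $j\ge0$, the map $(w,Q)\mapsto w\circ Q$ is $C^j$ from $H^{s+j}\times\mathbf G$ to $H^s$. For $Q$ near the identity, $\|w\circ Q^{\pm1}\|_s\le C\|w\|_s$.

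**(E2)** The maps

$$\Gamma(Q,U\circ Q)=\big((I-\mathbb P)(U\cdot\nabla U)\big)\circ Q,\qquad \mathbb P_QF=\big(\mathbb P(F\circ Q^{-1})\big)\circ Q$$

are smooth from $T\mathbf G$ and $\mathbf G\times H^s$, respectively, to $H^s$.

No boundary condition on $F$ is needed here. Indeed, the curl of $\nabla Q^\top F$ contains only first derivatives of $Q$ and $F$. By the div–curl estimate, $F\mapsto\mathbb P(\nabla Q^\top F)$ is therefore bounded on $H^s$ and smooth in $Q$. It vanishes on $\ker\mathbb P_Q$ and restricts to an isomorphism $T_Q\mathbf G\to\mathfrak g^s$. Composing it with the inverse of this restriction gives $\mathbb P_Q$.

## 3 Euler–Poincaré Equations with a Localised Actuator

### 3.1 The system and the desired trajectory

Identify the momentum $P$ with the velocity $U$ through the $L^2$ inner product. The controlled Euler–Poincaré equations on $\mathbf G\times\mathfrak g^s$ are

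$$\dot Q=U\circ Q,\qquad \partial_tU+\mathbb P(U\cdot\nabla U)=\tau_d+\mathbb P(\chi f). \tag{3}$$

Here $f(t)\in H^s(M,\mathbb R^n)$ is the input and $\chi\in C^\infty(M)$ is fixed. The actuated region is $\omega=\{\chi\ne0\}$. Equivalently,

$$\ddot Q=\Gamma(Q,\dot Q)+\mathbb P_Q\big((\tau_d+\chi f)\circ Q\big). \tag{4}$$

**Standing assumption.** The desired velocity $u$ is divergence free and tangent to $\partial M$. It is smooth on $[0,\infty)\times M$, and it and each of its derivatives are bounded. The desired configuration $Q_d$ is its flow, and $\tau_d=\mathbb P(\partial_tu+u\cdot\nabla u)$.

Thus $\tau_d$ is the given force that sustains the desired motion. It vanishes for free motions.

With $v=U-u$, we measure the tracking error by

$$|e|=\|Q\circ Q_d^{-1}-\mathrm{id}\|_s+\|v\|_s.$$

The first term measures the displacement of every particle from its desired position. The velocity error solves

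$$\partial_tv+\mathbb P(u\cdot\nabla v+Av+v\cdot\nabla v)=\nu\Delta v+\mathbb P(\chi f) \tag{5}$$

with $\nu=0$. On $M=\mathbb T^n$, equation (5) with $\nu>0$ is the error equation of a Navier–Stokes fluid whose desired motion is sustained by $\tau_d-\nu\Delta u$. We take $\nu=0$ unless stated otherwise. Solutions are continuous in time with values in $H^s$.

**Definition 3.1.** The desired trajectory is *$T$-flushing* if

$$c_0:=\inf_{t_0\ge0,\ a\in M}\int_{t_0}^{t_0+T}\chi\big(Q_d(t,a)\big)^2\,dt>0. \tag{6}$$

It is *flushing* if this holds for some $T$.

### 3.2 Symmetry and relabelling

Composing $Q$ and $Q_d$ on the right with the same smooth element of $\mathbf G$ changes neither (3) nor $|e|$. On a window $[t_0,t_0+T]$, we relabel by $Q_d(t_0)^{-1}$ and shift time to $[0,T]$. The desired configuration becomes the flow $\Phi$ of $u(t_0+\cdot)$ with $\Phi(0)=\mathrm{id}$.

Let $\mathcal H$ be the closure of $\{u(t_0+\cdot):t_0\ge0\}$ in $C^\infty([0,T]\times M)$. It is compact by the standing assumption. If (6) holds, the flow of every element of $\mathcal H$ satisfies $\int_0^T\chi(\Phi(t,a))^2dt\ge c_0$ for all $a$. This compactness replaces boundedness of $Q_d$. When working on a window, we write $u$ for an arbitrary element of $\mathcal H$.

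## 4 Control Error

The fluid is right invariant, so the conventions of Hampsey et al. (2024) must be mirrored. Their configuration, momentum and velocity errors become

$$Q_E=\Phi^{-1}\circ Q,\qquad P_E=\mathbb P\operatorname{Ad}_\Phi^*v,\qquad \tilde U=\operatorname{Ad}_\Phi^{-1}v.$$

These satisfy $P_E=\bar{\mathbb I}\tilde U$, where the error inertia is $\bar{\mathbb I}=\mathbb P\bar g$ with $\bar g=\nabla\Phi^\top\nabla\Phi$. On $\mathfrak g^m$ it has the inverse $\operatorname{Ad}_\Phi^{-1}\mathbb P\operatorname{Ad}^*_{\Phi^{-1}}$. Define

$$\bar{\mathbb P}=\operatorname{Ad}_\Phi^{-1}\mathbb P\operatorname{Ad}_\Phi=\bar{\mathbb I}^{-1}\mathbb P\bar g,\qquad \bar A=(\nabla\Phi)^{-1}(A\circ\Phi)\nabla\Phi,\qquad \bar\chi=\chi\circ\Phi.$$

The operator $\bar{\mathbb P}$ is a projection onto $\mathfrak g^m$, and $\bar{\mathbb P}^*=\bar g\,\bar{\mathbb I}^{-1}\mathbb P$. These formulas show that both operators are smooth in $t$ and continuous in $(u,t)$, in the operator norm of every $H^m$.

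By (E1), $\zeta=\mathbb P(Q_E-\mathrm{id})$ is a chart of $\mathbf G$ at the identity. We use the state $z=(\zeta,\dot\zeta)\in X^s$ and a new input $h\in H^s$, defined by

$$f=\operatorname{Ad}_\Phi(h\circ Q_E^{-1}). \tag{7}$$

**Theorem 4.1.** *For small errors, $\|z\|_s$ is comparable to $|e|$ and $\|h\|_s$ is comparable to $\|f\|_s$. The error dynamics are*

$$\dot z=\mathcal Az+\mathcal B\bar\chi h+\mathcal N(t,z,h),\qquad \mathcal A=\begin{pmatrix}0&I\\0&-2\bar{\mathbb P}\bar A\end{pmatrix},\quad \mathcal B=\begin{pmatrix}0\\\bar{\mathbb P}\end{pmatrix}. \tag{8}$$

*The remainder $\mathcal N$ is continuous and vanishes at $(z,h)=0$. For small $\varrho$, it has Lipschitz constant at most $C\varrho$ on the ball of radius $\varrho$ in $X^s\times H^s$. All constants are uniform on $\mathcal H\times[0,T]$.*

*Proof.* The bracket $u\cdot\nabla v-Av$ is divergence free and tangent to $\partial M$, so $\mathbb P$ fixes it. Hence (5) gives

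$$(D_t-A)v=\mathbb P(-2Av-v\cdot\nabla v+\chi f). \tag{9}$$

Differentiating $Q=\Phi\circ Q_E$ and using (1), we obtain

$$\dot Q_E=\tilde U\circ Q_E,\qquad \partial_t\tilde U=\bar{\mathbb P}\big(-2\bar A\tilde U+\bar\chi\,(h\circ Q_E^{-1})\big)-\operatorname{Ad}_\Phi^{-1}\mathbb P(v\cdot\nabla v). \tag{10}$$

The norm comparisons follow from (E1), the first equation of (10), and $Q\circ\Phi^{-1}=\Phi\circ Q_E\circ\Phi^{-1}$.

Substitute $Q=\Phi\circ Q_E$ and $f\circ Q=(\nabla\Phi\circ Q_E)h$ in (4), and solve for $\ddot Q_E$. The result is built from the maps in (E2), products in the algebra $H^s$, and compositions $w\circ Q_E$. Each such $w$ is smooth and depends continuously, in $C^\infty$, on $(u,t)$.

Thus $\ddot\zeta=\mathbb P\ddot Q_E$ is a function of $(u,t,z,h)$ with values in $\mathfrak g^s$, whose derivatives in $(z,h)$ up to order two are jointly continuous. By compactness of $\mathcal H\times[0,T]$, they are uniformly bounded on a ball about the origin.

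The derivative at the origin can now be identified by a computation in $L^2$. We have

$$\ddot Q_E=(\partial_t\tilde U+\tilde U\cdot\nabla\tilde U)\circ Q_E,\qquad \dot Q_E=\dot\zeta+O(\|z\|_s^2).$$

Since $H^s\subset C^1$, we also have $\|w\circ Q_E^{\pm1}-w\|_0\le C\|w\|_s\|z\|_s$. Equation (10) therefore gives

$$\big\|\ddot\zeta-\bar{\mathbb P}(-2\bar A\dot\zeta+\bar\chi h)\big\|_0\le C\|z\|_s(\|z\|_s+\|h\|_s).$$

This identifies the linear part of (8). Taylor's theorem gives the estimate for $\mathcal N$. ∎

### 4.1 Controllability of the linearised error

The operator $\mathcal A(t)$ is bounded on $H^m(M,\mathbb R^{2n})$ and preserves $X^m$. Let $\mathcal S(t,r)$ be its propagator. Define

$$\mathcal C(t)=\mathcal S(T,t)\mathcal B(t)\bar\chi(t):H^s\to X^s,\qquad \mathcal W(t)=\int_t^T\mathcal C(r)\mathcal C(r)^\dagger\,dr.$$

Say that an operator has *order zero* if it and its $L^2$ adjoint are bounded on every $H^m$, $m\ge0$. Say that it has *order $-1$* if both are bounded from $H^m$ to $H^{m+1}$ for every $m\ge0$.

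**Lemma 4.2.** *The operators $\mathcal S(t,r)$ and $\mathcal B(t)$ have order zero. Their commutators with a smooth function $\rho$ have order $-1$. The bounds are uniform in $t$ and $r$.*

*Proof.* The first claim follows from the bounds on $\bar{\mathbb P}$ and $\bar{\mathbb P}^*$. The commutator $[\mathbb P,\rho]$ is skew-adjoint, so it has order $-1$ by Lemma 2.1. Now use

$$[\bar{\mathbb P},\rho]=\operatorname{Ad}_\Phi^{-1}[\mathbb P,\rho\circ\Phi^{-1}]\operatorname{Ad}_\Phi,\qquad [\mathcal S(t,r),\rho]=\int_r^t\mathcal S(t,r')[\mathcal A(r'),\rho]\,\mathcal S(r',r)\,dr'.\qquad∎$$

**Theorem 4.3.** *If the desired trajectory is $T$-flushing, there is $c>0$ such that $\mathcal W(0)\ge cI$ on $X^s$ for every $u\in\mathcal H$.*

*Proof.* The operator $\mathcal W(0)$ is norm continuous on the compact set $\mathcal H$. It is therefore enough to fix $u$ and show that

$$\mathcal Lh=\int_0^T\mathcal C(t)h(t)\,dt$$

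maps $L^2(0,T;H^s)$ onto $X^s$.

*Step 1: patching fully actuated controls.* By flushing and compactness of $M$, there are a finite smooth partition of unity $\{\rho_j\}$ and nondegenerate intervals $I_j=[t_j,t_j']\subset[0,T]$ such that $\bar\chi\ne0$ on $I_j\times\operatorname{supp}\rho_j$.

Given $y$, let $\zeta_j$ be the cubic polynomial in time with

$$(\zeta_j,\dot\zeta_j)(t_j)=0,\qquad (\zeta_j,\dot\zeta_j)(t_j')=\mathcal S(t_j',T)y.$$

Set $\mathcal R_j(t)y=\ddot\zeta_j+2\bar A\dot\zeta_j$ on $I_j$, and zero elsewhere. These operators have order zero. If $y\in X^0$, then $\bar{\mathbb P}\ddot\zeta_j=\ddot\zeta_j$, so $\zeta_j$ solves the fully actuated linear system with this input. Hence

$$\int_{I_j}\mathcal S(T,t)\mathcal B(t)\mathcal R_j(t)y\,dt=y. \tag{11}$$

For $y\in X^s$, the input $h=\sum_j(\rho_j/\bar\chi)\mathcal R_jy$ lies in $L^2(0,T;H^s)$. By (11),

$$\mathcal Lh=y+\mathcal Ky,\qquad \mathcal K=\sum_j\int_{I_j}[\mathcal S(T,t)\mathcal B(t),\rho_j]\,\mathcal R_j(t)\,dt.$$

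The same identity for $y\in X^0$ shows that $\mathcal K$ preserves $X^0$. By Lemma 4.2 it has order $-1$, so it is compact on $X^s$. The range of $\mathcal L$ contains $(I+\mathcal K)X^s$. It is therefore closed and of finite codimension.

*Step 2: obstructions are smooth.* Let $\ell$ be a continuous functional on $X^s$ that vanishes on this range. Then $\ell=\ell\circ(-\mathcal K)^s$, and $\mathcal K^s$ is bounded from $X^0$ to $X^s$. Thus $\ell=\langle p,\cdot\rangle$ for some $p\in X^0$. By density, $p=-\mathbb P\mathcal K^*p$, with $\mathbb P$ acting on each component. Iterating this identity shows that $p$ is smooth.

*Step 3: obstructions vanish.* The pair $(p_1,p_2)(t)=\mathcal S(T,t)^*p$ is smooth in space and time. It satisfies

$$\dot p_1=0,\qquad \dot p_2=-p_1+2\bar A^\top\bar{\mathbb P}^*p_2,\qquad \bar\chi\,\bar{\mathbb P}^*p_2=0,$$

where the last equation expresses $\ell\circ\mathcal L=0$. Write

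$$\alpha=\operatorname{Ad}^*_{\Phi^{-1}}p_1,\qquad \beta+\nabla\varphi=\operatorname{Ad}^*_{\Phi^{-1}}p_2,\qquad \beta=\mathbb P\beta.$$

Then $\bar{\mathbb P}^*p_2=\operatorname{Ad}_\Phi^*\beta$. Identities (1) and (2) give

$$(D_t-A^\top)\beta+\alpha=-\nabla D_t\varphi,\qquad \chi\beta=0. \tag{12}$$

It follows that $\operatorname{curl}\alpha=0$ in $\omega$ at all times. The curl of $\alpha$, viewed as a two-form, is the pushforward by $\Phi(t)$ of the curl of the fixed field $p_1$. Every particle visits $\omega$, so $\operatorname{curl}\alpha=0$ everywhere.

Thus $\beta$ is divergence free and vanishes in $\omega$, and $(D_t-A^\top)\beta$ is curl free. Proposition A.1 in the Appendix gives $\beta=0$. By (12), both $p_1$ and $p_2(T)$ are then gradients. Since $p\in X^0$, we conclude that $p=0$. ∎

### 4.2 A short-wave obstruction

Say that (5) is *contractible in time $T$* if there are $\kappa\in[0,1)$ and $C,\delta>0$ with the following property. For every $t_0\ge0$ and every initial value with $\|v(t_0)\|_s\le\delta$, some input yields a solution on $[t_0,t_0+T]$ with

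$$\sup_t\|v(t)\|_s+\|f\|_{L^2H^s}\le C\|v(t_0)\|_s,\qquad \|v(t_0+T)\|_s\le\kappa\|v(t_0)\|_s. \tag{13}$$

The input need not come from a feedback.

**Lemma 4.4.** *Suppose that (5) is contractible in time $T$, either for $\nu=0$ or, on the torus, for a sequence $\nu\to0$ with common constants. Then the desired trajectory is $T$-flushing.*

*Proof.* Fix a window, shifted to $[0,T]$, and an interior particle path $x(t)$. Along it, solve

$$\dot k=-A^\top k,\qquad \dot b=A^\top b+qk,\qquad q=\frac{k\cdot(A-A^\top)b}{|k|^2}, \tag{14}$$

with orthogonal unit initial vectors $k_0,b_0$. The choice of $q$ keeps $b\cdot k=0$.

The map $k_0\mapsto k(T)$ has determinant one, so we can choose $k_0$ with $|k(T)|\ge1$. The Jacobian of $b_0\mapsto b(t)$, as a map from $k_0^\perp$ to $k(t)^\perp$, has logarithmic derivative

$$\operatorname{tr}A-\frac{k\cdot Ak}{|k|^2}=\frac{d}{dt}\log|k|.$$

The Jacobian therefore equals $|k(t)|$, and some $b_0$ has $|b(T)|\le|k(T)|^{1/(n-1)}$. For these choices,

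$$|k(T)|^{-s}|b(T)|\le1,\qquad |k(t)|^{-s}|b(t)|\le C_T, \tag{15}$$

where $C_T$ depends only on $T$, $s$ and $\sup|A|$.

Let $\eta$ be a smooth function supported in a small interior ball about $x(0)$, with $\|\eta\|_0=1$. On the tube swept out by the ball, solve $D_t\theta=0$ with $\theta(0,x)=k_0\cdot(x-x(0))$. Then $k=\nabla\theta$ solves (14) along each path. Solve for $b$ along each path with initial value $\eta b_0$, and define

$$(\beta_N)_i=\frac1N\sum_j\partial_j\Big(\frac{b_ik_j-b_jk_i}{|k|^2}\sin N\theta\Big).$$

This field is divergence free and supported in the interior. There are smooth fields $b',b''$, independent of $N$, such that

$$\beta_N=b\cos N\theta+\frac{b'}N\sin N\theta,\qquad (D_t-A^\top)\beta_N=\nabla\Big(\frac qN\sin N\theta\Big)+\frac{b''}N\sin N\theta.$$

Pairing (5) with $\beta_N$ gives

$$\frac d{dt}\langle v,\beta_N\rangle=\langle f,\chi\beta_N\rangle+\frac1N\langle v,b''\sin N\theta\rangle+\langle v,v\cdot\nabla\beta_N+\nu\Delta\beta_N\rangle. \tag{16}$$

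For a smooth amplitude $d$ supported in the tube, we have

$$|\langle w,d\cos N\theta\rangle|\le N^{-s}\Big(2^{-1/2}\big\||k|^{-s}d\big\|_0+o(1)\Big)\|w\|_s \tag{17}$$

as $N\to\infty$, uniformly in $t$ and $w$, and likewise for the sine. To see this, integrate by parts $s$ times with $|k|^{-2}k\cdot\nabla$. Terms with fewer than $s$ derivatives on $w$ can be integrated by parts once more. For the remaining term, use Cauchy–Schwarz and the fact that $\cos^2N\theta$ and $\sin^2N\theta$ average to $1/2$.

Apply (13) to $v(0)=\epsilon\beta_N(0)$ with $\epsilon$ small. For this initial value,

$$\|v(0)\|_s=\epsilon N^s\big(2^{-1/2}+o(1)\big),\qquad \langle v(0),\beta_N(0)\rangle=\epsilon\big(\tfrac12+o(1)\big).$$

Integrate (16), estimate by (13) and (17), and divide by $\epsilon/2$. For fixed $N$, the last term of (16) contributes $O(\epsilon+\nu)$. Let $\epsilon,\nu\to0$ and then $N\to\infty$. This yields

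$$1\le\kappa\big\||k|^{-s}b\big\|_0\Big|_{t=T}+C\Big(\int_0^T\big\|\chi|k|^{-s}b\big\|_0^2\,dt\Big)^{1/2}.$$

Finally, let $\eta^2$ concentrate at $x(0)$. Volume preservation and (15) give

$$1-\kappa\le CC_T\Big(\int_0^T\chi(x(t))^2\,dt\Big)^{1/2}.$$

The constants do not depend on the window or the particle. The inequality extends to boundary particles by continuity. ∎

## 5 Tracking Control

### 5.1 Tracking in finite time

**Theorem 5.1.** *Under the standing assumption, the following are equivalent for the ideal fluid (3) and any $T>0$.*

1. *The desired trajectory is $T$-flushing.*
2. *The velocity error is contractible in time $T$, in the sense of (13).*
3. *There are $C,\delta>0$ such that, for every $t_0\ge0$ and every state with $|e(t_0)|\le\delta$, some input achieves $Q=Q_d$ and $U=u$ at time $t_0+T$, with $|e(t)|+\|f(t)\|_s\le C|e(t_0)|$ throughout the window.*

*Proof.* Statement 3 implies statement 2 on taking $Q(t_0)=Q_d(t_0)$. Statement 2 implies statement 1 by Lemma 4.4.

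Assume statement 1, and let $z_0$ be the initial error on the window. For continuous $(z,h)$, put $g=\mathcal N(t,z,h)$ and

$$h'(t)=-\mathcal C(t)^\dagger\mathcal W(0)^{-1}\Big(\mathcal S(T,0)z_0+\int_0^T\mathcal S(T,r)g(r)\,dr\Big).$$

Let $z'$ solve $\dot z'=\mathcal Az'+\mathcal B\bar\chi h'+g$ with $z'(0)=z_0$. Then $z'(T)=0$.

By Theorems 4.1 and 4.3, there is $C$ such that, for small $z_0$, the map $(z,h)\mapsto(z',h')$ is a contraction of the ball of radius $C\|z_0\|_s$ in $C([0,T];X^s\times H^s)$. Its fixed point solves (8), and (7) gives the required force. All constants are independent of $t_0$. ∎

### 5.2 Exponential tracking by feedback

On each window $[jT,(j+1)T)$, relabelled as in Section 3.2, define the input by (7) and

$$h=-\mathcal C(t)^\dagger\big(\varepsilon I+\mathcal W(t)\big)^{-1}\mathcal S(T,t)\,z. \tag{18}$$

This law uses the current state and the desired trajectory up to the end of the current window. It is a Gramian feedback of the kind introduced by Kleinman (1970). Linear-quadratic design in equivariant error coordinates was proposed by Hampsey, van Goor and Mahony (2022).

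**Theorem 5.2.** *Under the standing assumption, suppose that the desired trajectory is $T$-flushing. For every $\lambda>0$ there are $\varepsilon,\delta,C>0$ such that, if $t_0\ge0$ and $|e(t_0)|\le\delta$, the closed loop (3), (7), (18) has a unique solution for all $t\ge t_0$, and*

$$|e(t)|+\|f(t)\|_s\le C\mathrm e^{-\lambda(t-t_0)}|e(t_0)|.$$

*Conversely, suppose that there are $\lambda,\delta,C>0$ such that, for every $t_0\ge0$ and $\|v(t_0)\|_s\le\delta$, some input achieves*

$$\|v(t)\|_s+\|f(t)\|_s\le C\mathrm e^{-\lambda(t-t_0)}\|v(t_0)\|_s\qquad(t\ge t_0). \tag{19}$$

*Then the desired trajectory is flushing.*

*Proof.* First set $\mathcal N=0$ and work on one window. The variable $w=\mathcal S(T,t)z$ satisfies

$$\dot w=\mathcal Ch=\dot{\mathcal W}(\varepsilon I+\mathcal W)^{-1}w.$$

Hence $(\varepsilon I+\mathcal W)^{-1}w$ is constant. Since $\mathcal W(T)=0$,

$$z(T)=\varepsilon\big(\varepsilon I+\mathcal W(0)\big)^{-1}\mathcal S(T,0)z(0).$$

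By Theorem 4.3, $\|z(T)\|_s\le C_1\varepsilon\|z(0)\|_s$, with $C_1$ independent of $\varepsilon$ and of the window.

For fixed $\varepsilon$, the gain in (18) is bounded. By Theorem 4.1, the nonlinear closed loop is a Lipschitz differential equation near the origin of $X^s$. Gronwall's inequality shows that small solutions reach the end of the window, grow by at most a fixed factor, and differ from the linear solution by $O_\varepsilon(\|z(0)\|_s^2)$. Thus

$$|e(T)|\le\big(C_2\varepsilon+C_\varepsilon|e(0)|\big)|e(0)|,$$

with $C_2$ independent of $\varepsilon$. Choose $\varepsilon$, and then the size of the initial error, so that the bracket is at most $\mathrm e^{-\lambda T}$. Relabelling preserves $|e|$, so the estimate can be iterated. An incomplete first window only changes $C$ and $\delta$.

For the converse, (19) implies (13) as soon as $C\mathrm e^{-\lambda T}<1$. Apply Lemma 4.4. ∎

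### 5.3 Tracking uniformly in the viscosity

Let $M=\mathbb T^n$, and let $\Pi_\Lambda$ be the projection onto Fourier modes of frequency at most $\Lambda$. Starting at $t_0$, the controller alternates between two windows of length $T$. With time measured from the start of each cycle, it applies

$$f(t)=\begin{cases}-\operatorname{Ad}_{\Phi(t)}\mathcal C(t)^\dagger\mathcal W(0)^{-1}\mathcal S(T,0)\big(0,\Pi_\Lambda v(0)\big),&0\le t<T,\\[2pt] -k_v\,\chi\,v(t),&T\le t<2T.\end{cases} \tag{20}$$

This law is linear and does not involve $\nu$. It measures finitely many Fourier modes once per cycle, and otherwise only the velocity in $\omega$.

**Theorem 5.3.** *Let $M=\mathbb T^n$ and let the standing assumption hold. If the desired trajectory is $T$-flushing, then for every $\lambda>0$ there are $k_v,\Lambda,\nu_0,\delta,C>0$ with the following property. For all $\nu\in[0,\nu_0]$, $t_0\ge0$ and $\|v(t_0)\|_s\le\delta$, the solution of (5), (20) is global and satisfies (19).*

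*Conversely, if some inputs achieve (19) for all such $t_0$ and $v(t_0)$ along a sequence $\nu\to0$, with common constants $\lambda,\delta,C$, then the desired trajectory is flushing.*

*Proof.* The converse follows from Lemma 4.4. For the direct statement, consider one cycle. Constants $C$ are independent of $k_v$, $\Lambda$, $\nu$ and the cycle. Constants $C'$ may also depend on $k_v$.

The usual energy estimate is

$$\tfrac d{dt}\|v\|_s\le C(1+\|v\|_s)\|v\|_s+C\|f\|_s.$$

For small data it gives existence throughout the cycle. It also gives $\|v\|_s\le C\|v(0)\|_s$ on the first window and $\|v\|_s\le C'\|v(0)\|_s$ on the second.

*First window.* Let $v_L$ solve (5) with $\nu=0$ and without the quadratic term, with the same force and with $v_L(0)=\Pi_\Lambda v(0)$. Then $\operatorname{Ad}_\Phi^{-1}v_L$ solves the second row of the linear part of (8), so $v_L(T)=0$. The $L^2$ energy estimate for $v-v_L$, with source $\nu\Delta v-\mathbb P(v\cdot\nabla v)$, gives

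$$\|v(T)\|_0\le C\big(\Lambda^{-s}+\nu+\|v(0)\|_s\big)\|v(0)\|_s. \tag{21}$$

*Second window.* The damping is dissipative, so $\|v(t)\|_0\le C\|v(T)\|_0$. Let $\rho$ solve $D_t\rho=k_v\chi^2\rho$ with $\rho(T)=1$. Flushing gives $\rho(2T)\ge\mathrm e^{k_vc_0}$. By (9) with the viscous term restored, $w=\rho v$ satisfies

$$\big(\partial_t+(u+v)\cdot\nabla\big)w=\nu\rho\Delta(\rho^{-1}w)+(I-2\mathbb P)Aw+g,$$

$$g=2[\mathbb P,\rho]Av-k_v\rho[\mathbb P,\chi^2]v+(v\cdot\nabla\rho)v+\rho(I-\mathbb P)(v\cdot\nabla v).$$

Lemma 2.1 and the identity $\operatorname{div}(v\cdot\nabla v)=\operatorname{tr}\big((\nabla v)^2\big)$ give $\|g\|_s\le C'(\|v\|_{s-1}+\|v\|_s^2)$. The operator $\rho\Delta\rho^{-1}$ differs from $\Delta$ by a first-order operator, so the viscous term contributes at most $C'\nu\|w\|_s^2$ to the $H^s$ energy balance. Therefore

$$\tfrac d{dt}\|w\|_s\le\big(C+C'(\nu+\|v\|_s)\big)\|w\|_s+C'\|v\|_{s-1}.$$

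Take $\nu_0$ and $\delta$ so small that $C'(\nu+\|v\|_s)\le1$. By interpolation, the last term is at most $\|w\|_s+C'\|v\|_0$, with a new $C'$. Gronwall's inequality yields

$$\|w(2T)\|_s\le C\|v(T)\|_s+C'\|v(T)\|_0.$$

The product rule and interpolation, applied to $v=\rho^{-1}w$, give

$$\|v(2T)\|_s\le2\mathrm e^{-k_vc_0}\|w(2T)\|_s+C'\|v(2T)\|_0.$$

Combining these estimates with (21),

$$\|v(2T)\|_s\le\Big(C\mathrm e^{-k_vc_0}+C'\big(\Lambda^{-s}+\nu_0+\delta\big)\Big)\|v(0)\|_s.$$

Choose $k_v$ first, and then $\Lambda$, $\nu_0$ and $\delta$, so that the factor is at most $\mathrm e^{-2\lambda T}$. Iteration gives (19). ∎

## 6 Example: Shear Flows and Advected Vortices

### 6.1 A channel with one actuated section

Let $M=(\mathbb R/L\mathbb Z)\times D$, where $D\subset\mathbb R^{n-1}$ is a smooth compact connected domain. Any smooth profile $V$ on $D$ gives a free motion $u=V(x')e_1$. Let $\chi=\chi(x_1)$ be nonzero exactly on an open interval of length $l<L$.

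In time $T$, a particle covers a closed arc of length $T|V(x')|$. The flow is therefore $T$-flushing exactly when

$$T\min_D|V|>L-l.$$

By Theorem 5.1, this inequality describes exactly the horizons for local exact tracking with proportional cost. A profile without zeros can be tracked at any rate from an arbitrarily thin section, however unstable it is. A profile with a zero, such as plane Couette flow between counter-moving layers, does not admit (19) under any input.

### 6.2 An unsteady flow with a small actuator

Let $u_0$ be a smooth steady Euler flow on $\mathbb T^n$, for example an Arnold–Beltrami–Childress flow. Let $\xi$ be a unit vector whose lines are dense in $\mathbb T^n$. For any speed $V>0$,

$$u(t,x)=V\xi+u_0(x-Vt\xi)$$

is a free motion satisfying the standing assumption.

Let $\omega$ contain a closed ball of radius $3r$. By minimality of the linear flow and compactness, there is $L$ such that every segment of length $L$ in direction $\xi$ meets the concentric ball of radius $r$. In time $L/V$, a particle strays from such a segment by at most $L\|u_0\|_{L^\infty}/V$.

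If $V>L\|u_0\|_{L^\infty}/r$, every particle thus enters the ball of radius $2r$ in each window of length $L/V$. Its speed is bounded, so (6) holds. Theorems 5.1–5.3 apply, however small the ball is.

## 7 Conclusion

For an ideal fluid on a compact flat domain, we have characterised the smooth bounded motions that can be tracked locally and exponentially in $H^s$ by a localised force of proportional size. They are the motions that flush every particle through the actuator. For each horizon, any uniform contraction of the velocity error already implies that velocity and particle positions can be matched exactly. The equivariant error reduces the linear problem to finitely many fully actuated ones, up to a compact remainder.

The results are local, and the feedback (18) needs the full state. The viscous theorem concerns the velocity only and does not cover walls.

## Appendix

The following proof combines weighted estimates for an elliptic equation and a transport equation. Related couplings were used by Fabre and Lebeau (1996) for the Stokes system, and by Chaves-Silva, Rosier and Zuazua (2014) for moving controls.

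**Proposition A.1.** *Let $u$ be smooth on $[0,T]\times M$, divergence free and tangent to $\partial M$. Suppose that every particle path meets the relatively open set $\omega$ during $(0,T)$. Let $B$ be a smooth matrix field and $\beta$ a smooth vector field with*

$$\operatorname{div}\beta=0,\qquad \operatorname{curl}(D_t\beta+B\beta)=0.$$

*If $\beta=0$ on $(0,T)\times\omega$, then $\beta=0$ everywhere.*

*Proof.* Put $\gamma=D_t\beta+B\beta$. Let $Jw$ denote the list of all spatial derivatives of $w$ of order at most two. Since $\gamma$ is curl free and $\beta$ is divergence free,

$$\Delta\gamma=\nabla\operatorname{div}\gamma=\nabla\big(\operatorname{tr}(\nabla u\,\nabla\beta)+\operatorname{div}(B\beta)\big).$$

Hence, pointwise,

$$|\Delta\gamma|\le C|J\beta|,\qquad |D_tJ\beta|\le C(|J\beta|+|J\gamma|). \tag{22}$$

*Step 1: continuation across a hypersurface.* Take an interior point of space-time as origin. Let $\psi$ be smooth, with $\psi(0)=0$, $\nabla_x\psi(0)\ne0$ and $D_t\psi(0)\ne0$. We show that if $\beta$ vanishes on $\{\psi>0\}$ near the origin, then it vanishes near the origin.

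Put $k=\nabla_x\psi(0)$, $\sigma=\partial_t\psi(0)$, $l=\sigma t+k\cdot x$ and $\varrho^2=t^2+|x|^2$. Near the origin, $l\le C_0\varrho^2$ on $\operatorname{supp}\beta$ for some $C_0>0$. Define

$$\phi(t,x)=\sigma t-c_3t^2+\phi_1(x),\qquad \phi_1(x)=k\cdot x+\tfrac12c_2(k\cdot x)^2-c_1|x|^2,$$

where $c_1=2C_0+1$, $c_2>4c_1/|k|^2$ and $c_3=c_1+c_2\sigma^2$. Since $(k\cdot x)^2\le2l^2+2\sigma^2t^2$,

$$\phi\le l(1+c_2l)-c_1\varrho^2\le-\varrho^2 \tag{23}$$

on $\operatorname{supp}\beta$, in a neighbourhood where $|c_2l|\le1$.

By the choice of $c_2$, near $x=0$ we have

$$\nabla^2\phi_1(\xi,\xi)+\nabla^2\phi_1(\nabla\phi_1,\nabla\phi_1)>0\quad\text{whenever }\xi\perp\nabla\phi_1,\ |\xi|=|\nabla\phi_1|.$$

Under this condition, Hörmander's estimate (1963, Theorem 8.3.1) states that

$$\sum_{j=0}^2\mu^{3-2j}\int\mathrm e^{2\mu\phi_1}|\nabla^jw|^2\,dx\le C\int\mathrm e^{2\mu\phi_1}|\Delta w|^2\,dx$$

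for large $\mu$ and smooth $w$ supported near $x=0$.

Write $\|w\|_\phi$ for the space-time $L^2$ norm of $\mathrm e^{\mu\phi}w$. For $w$ supported near the origin,

$$\|Jw\|_\phi\le C\mu^{1/2}\|\Delta w\|_\phi,\qquad \mu\|w\|_\phi\le C\|D_tw\|_\phi. \tag{24}$$

The first inequality follows by integration in time, because $\phi-\phi_1$ depends only on $t$. The second follows from $D_t\phi(0)\ne0$ and the identity

$$\iint\mathrm e^{2\mu\phi}\,w\cdot D_tw=-\mu\iint(D_t\phi)\,\mathrm e^{2\mu\phi}|w|^2.$$

Let $\eta$ be a cutoff with small support, equal to one near the origin. Apply (24) to $\eta\gamma$ and to $\eta J\beta$, respectively. We have $\operatorname{supp}\gamma\subset\operatorname{supp}\beta$. By (23), all terms containing derivatives of $\eta$ are therefore supported where $\phi\le-c$, for some $c>0$. Using (22),

$$\|\eta J\gamma\|_\phi\le C\mu^{1/2}\big(\|\eta J\beta\|_\phi+\mathrm e^{-c\mu}\big),$$

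$$\mu\|\eta J\beta\|_\phi\le C\big(\|\eta J\beta\|_\phi+\|\eta J\gamma\|_\phi+\mathrm e^{-c\mu}\big).$$

For large $\mu$, these give $\|\eta J\beta\|_\phi\le C\mathrm e^{-c\mu}$. Letting $\mu\to\infty$ shows that $\eta\beta=0$ where $\phi>-c$. This proves the claim.

*Step 2: continuation across a rectangle.* Let $\Phi$ be the flow of $u$. Let $Z$ be the open set of $(t,a)\in(0,T)\times\operatorname{int}M$ such that $\beta$ vanishes near $(t,\Phi(t,a))$. In these coordinates, the hypotheses of Step 1 read $\partial_t\psi\ne0$ and $\nabla_a\psi\ne0$.

Let $O$ be open and connected, with $\{t_0\}\times O\subset Z$, and let $t_0<t_1<T$. We claim that

$$E=\{a\in O:[t_0,t_1]\times\{a\}\subset Z\}$$

is either empty or all of $O$.

Let $a_0\in E$, and take a closed Euclidean ball $\bar B(a_0,R)\subset O$. Choose $t_2>t_1$ with $[t_0,t_2]\times\{a_0\}\subset Z$. On the cylinder $[t_0,t_2]\times\bar B(a_0,R)$, consider

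$$\psi=(t_2-t)\big(R^2-|a-a_0|^2\big).$$

Suppose that $\psi$ is positive at a point of the cylinder outside $Z$. Its maximum over the part of the cylinder outside $Z$ is then attained where $t_0<t<t_2$ and $0<|a-a_0|<R$. At that point both $\partial_t\psi$ and $\nabla_a\psi$ are nonzero. Step 1 places the point in $Z$, a contradiction.

Hence $B(a_0,R)\subset E$. This holds for every such ball, so $E$ is open and closed in $O$, which proves the claim. The case $t_1<t_0$ is symmetric.

*Step 3: continuation along streaklines.* Fix $x_0\in\omega\cap\operatorname{int}M$. Let $a(r)=\Phi(r)^{-1}(x_0)$ be the label of the particle at $x_0$ at time $r$. Then $(r,a(r))\in Z$. We show that $(t,a(r))\in Z$ for all $t,r$ in any compact subinterval of $(0,T)$.

If not, choose a failing pair with $|t-r|>0$ minimal, and put $m=(t+r)/2$. By minimality:

- $(m,a(r'))\in Z$ for every $r'$ between $r$ and $m$;
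- $(t',a(m))\in Z$ for every $t'$ between $m$ and $t$.

The first fact places $a(r)$ and $a(m)$ in the same component $O$ of $\{a:(m,a)\in Z\}$. The second fact and Step 2 then give $(t,a(r))\in Z$, a contradiction.

Every interior label equals $a(r)$ for some choice of $x_0$ and $r$. Thus $\beta$ vanishes in the interior, and everywhere by continuity. ∎
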